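# Lock-In of Criterion-Filter Adaptive Control under Ties: Stability Results for Independent States

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A theorem of Tesfatsion states that the criterion-filter controller eventually locks in on one cell of a finite partition of the policy set, provided no two cells have the same optimal value. This proviso is replaced here by a necessary and sufficient condition. The cells are assumed compact, the returns bounded and continuous in the policy, and the states independent with a fixed distribution in each cell. Lock-in is then almost sure for every continuous prior if and only if no two cells of equal value both have $\sum k^{-1}p_k\log(e/p_k)<\infty$, where $p_k$ is the probability that the best $k$-sample average return in the cell falls below the cell's value. For Euclidean cells and returns obeying a logarithmic modulus of continuity, the condition says that no two tied cells both admit a riskless mixture of optimal policies. The modulus is shown to be sharp. For uniformly Hölder returns on Euclidean cells with no such mixture, a polynomial tail bound is obtained for the lock-in time.

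## 1. INTRODUCTION

The criterion filter of L. Tesfatsion [13] divides the available policies into cells, each consisting of policies with the same effect on the state distribution. Every observed state is used to re-evaluate all policies in the cell just tried, and the policy with the highest evaluation is selected next. The main stability theorem for this scheme [13, Theorem 3.9] asserts that a single cell is used from some period onward, and that the selected policies approach the optimal policies of that cell. It requires the optimal values of the cells to be distinct.

This requirement excludes every problem with two identical devices, and every problem in which abstention is optimal in two cells. Nor can it simply be deleted, since some ties produce perpetual switching. The present paper determines exactly which ties do so, for finitely many compact cells, bounded returns continuous in the policy, and independent states.

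In Sec. 2 the problem is formulated and a numerical series is attached to each cell. In Sec. 3 it is shown that this series decides whether the sample optimum of the cell falls below the true optimum infinitely often. No entropy condition or central limit theorem is assumed. In Sec. 4 the necessary and sufficient condition for lock-in is deduced (Theorem 4.2). For sufficiently regular returns it is reduced to a condition on riskless mixtures, the critical modulus of continuity for this reduction is found, and the lock-in time is bounded when no such mixture exists.

The closest result on ties appears to be that of K. Zhou, M. L. Li, and K. Wang [14], who prove absorption of a regularized greedy rule for Bernoulli arms, equal means included. Like Z. Li, W. Fan, and L. J. Hong [9] and B. Hedden and M. Raghavan [5], they work with the running minima of the scores, an idea borrowed in Lemma 4.1. In these papers each cell contains one policy, so that a score is a sample mean and oscillates about its limit. With several policies in a cell, the score is a maximum of sample means and may stay above its limit forever. A. Slivkins, Y. Xu, and S. Zuo [11] treat the different question of when a greedy rule has sublinear regret. The series test is related to Spitzer's criterion for real random walks [12] and to the Kolmogorov–Erdős test [3], whose second-moment scheme is followed below. Integral tests for Banach-valued Brownian motion are given by J. Kuelbs [7].

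## 2. CRITERION FILTERING WITH TIED VALUES

The following setting is assumed throughout.

PROBLEM 2.1. The policy set is a metric space $(\Theta,d)$, partitioned into finitely many nonempty compact *cells* $\Theta_\alpha$, $\alpha\in A$. The return $W(\omega,\theta)$ is bounded, measurable in the state $\omega$, and continuous in the policy $\theta$. Each cell has a state distribution $\sigma(\cdot|\alpha)$, unknown to the decision maker, and the following condition holds:

(IND) The state observed at the $j$th use of cell $\alpha$ is $\omega_{\alpha,j}$, where the $\omega_{\alpha,j}$, $\alpha\in A$, $j\ge1$, are independent and $\omega_{\alpha,j}$ has distribution $\sigma(\cdot|\alpha)$.

The true criterion function is $W_\infty(\theta)=\int W(\omega,\theta)\,\sigma(d\omega|\alpha)$, $\theta\in\Theta_\alpha$. Its maximum $v_\alpha$ over $\Theta_\alpha$ is the *value* of the cell, and $\mathcal P(\alpha)$ denotes the set of maximizers.

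EXAMPLE 2.2 (Two-armed bandit [13]). A gambler chooses one of two devices and a bet $b$ from a compact set of reals belonging to that device. The return is $\omega b$, where $\omega=1$ with a device-dependent probability in $(0,1)$ and $\omega=-1$ otherwise. The cells correspond to the devices.

The filter of [13, Procedure 3.4] may be written as follows.

PROCEDURE 2.3. Fix a continuous function $\hat W_1:\Theta\to R$, the *prior*. In each period $n\ge1$:

*Filter:* If cell $\alpha$ has been used $k$ times so far, set
$$\hat W_n(\theta)=\frac{1}{k+1}\Big[\hat W_1(\theta)+\sum_{j\le k}W(\omega_{\alpha,j},\theta)\Big],\qquad\theta\in\Theta_\alpha. \tag{2.1}$$

*Control:* Use any maximizer $\theta_n^*$ of $\hat W_n$, and record the resulting state.

The results below hold however the maximizers are chosen. The procedure is said to *lock in* if for some $\alpha^*\in A$

(i) $\theta_n^*\in\Theta_{\alpha^*}$ for all large $n$;

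(ii) $d(\theta_n^*,\mathcal P(\alpha^*))\to0$.

In [13], almost sure lock-in is proved under the condition

(R) no two of the values $v_\alpha$ coincide.

REMARK. In place of (IND), [13] uses a condition (CV) requiring state frequencies to converge in total variation. Neither condition implies the other: (CV) permits dependence, but excludes independent draws from a continuous distribution on the line. The remark following Theorem 4.2 shows that (R) cannot be relaxed under (CV) alone.

DEFINITION 2.4. The *score* $V_\alpha(k)$ is the maximum over $\Theta_\alpha$ of the right side of (2.1). With $h(p)=p\log(e/p)$ and $h(0)=0$, let
$$Z_\alpha(k)=\max_{\theta\in\Theta_\alpha}\sum_{j\le k}[W(\omega_{\alpha,j},\theta)-v_\alpha],\qquad \Lambda_\alpha=\sum_{k\ge1}\frac{h\big(P(Z_\alpha(k)<0)\big)}{k}.$$
Cell $\alpha$ is *hedged* if some probability measure $\nu$ on $\mathcal P(\alpha)$ satisfies $\int W(\omega,\theta)\,\nu(d\theta)=v_\alpha$ for $\sigma(\cdot|\alpha)$-a.e. $\omega$.

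The number $\Lambda_\alpha$ depends neither on the prior nor on the other cells. In a hedged cell $Z_\alpha(k)\ge0$ a.s., so $\Lambda_\alpha=0$. In every cell,
$$\min_{\Theta_\alpha}\hat W_1-v_\alpha\ \le\ (k+1)[V_\alpha(k)-v_\alpha]-Z_\alpha(k)\ \le\ \max_{\Theta_\alpha}\hat W_1-v_\alpha. \tag{2.2}$$

## 3. FLUCTUATIONS OF THE SAMPLE OPTIMUM

One cell $T=\Theta_\alpha$ is fixed in this section, and the index $\alpha$ is dropped. The functions $X_j=W(\omega_{\alpha,j},\cdot)-v_\alpha$ are i.i.d. elements of the separable Banach space $C(T)$. After rescaling, $\|X_j\|\le1$. Their mean $m$ has maximum $0$, attained on $\mathcal P$. Write
$$S_k=\sum_{j\le k}X_j,\qquad Z_k=\max_TS_k,\qquad p_k=P(Z_k<0),$$
$$\pi_k=\max(p_k,1/k),\qquad L_k=\log(e/\pi_k).$$
Thus $1\le L_k\le1+\log k$. The letters $c,C$ denote positive constants which may depend on the problem and vary from line to line, and $\Psi$ denotes the upper tail of the standard normal distribution.

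Two standard facts will be needed. First, if a function $f$ of $k$ independent variables changes by at most $b$ when one variable is changed, then [2, Theorem 6.2]
$$P(f-Ef\ge s)\le\exp(-2s^2/kb^2),\qquad s\ge0. \tag{3.1}$$
Second, averages of bounded i.i.d. elements $U_j$ of $C(T)$ converge in norm to their mean a.s. [8, Corollary 7.10]. Together with (3.1), this gives for each $\epsilon>0$
$$P\Big(\Big\|\sum_{j\le k}(U_j-EU_j)\Big\|>\epsilon k\Big)\le Ce^{-ck}. \tag{3.2}$$

LEMMA 3.1. *Let $D$ be a function of $k$ independent variables which changes by at most $2$ when one variable is changed. If $s>0$ and $Q=P(D<s+2)>0$, then*
$$P(D\le0)\log(1/Q)\le8ks^{-2}Q.$$

PROOF. Let $f=\min\{1,(1-D/s)^+\}$ and $\operatorname{Ent}(g)=E[g\log(g/Eg)]$. By Jensen's inequality,
$$\operatorname{Ent}(f^2)\ge Ef^2\log(1/Q)\ge P(D\le0)\log(1/Q).$$
Entropy is at most the sum of the expected entropies in the separate variables [2, Theorem 4.10]. In one variable, $\log x\le x-1$ gives
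$$\operatorname{Ent}(f^2)\le\operatorname{Var}(f^2)/Ef^2\le2(\sup f-\inf f)^2\le8/s^2.$$
This one-variable entropy vanishes at any point where $D\ge s+2$, since $f$ then stays zero when that variable is changed. Summing over the variables proves the lemma. ■

The next lemma isolates a scalar Gaussian variable which governs the sign of $Z_k$. The extraction of a fair sign from each observation is a form of Bernoulli decomposition (cf. [1]).

LEMMA 3.2. *Suppose the cell is not hedged. The $X_j$ can be constructed together with signs $\varepsilon_j$, a Brownian motion $B$, and a real random sequence $(Y_k)$ independent of $B$, so that the pairs $(X_j,\varepsilon_j)$ are i.i.d. and the following holds. Put $R_k=\sum_{j\le k}\varepsilon_j$ and $\xi_k=B(k)/\sqrt k$. There are a constant $C_0$ and, for large $k$, events $G_k$ with $P(G_k^c)\le Ck^{-2}$ on which $|R_k-B(k)|\le k^{1/3}$ and*
$$\xi_k\ge Y_k+C_0s/\sqrt k\ \Rightarrow\ Z_k<-s-ck^{1/3},\qquad0\le s\le k^{2/3}, \tag{3.3}$$
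$$Z_k<s\ \Rightarrow\ \xi_k\ge Y_k-C_0(s+k^{1/3})/\sqrt k,\qquad s\ge0. \tag{3.4}$$

PROOF. As $g$ ranges over the bounded Borel functions with $Eg(X_1)=0$, the restrictions to $\mathcal P$ of $E[g(X_1)X_1]$ form a linear subspace of $C(\mathcal P)$. Suppose it contains no strictly negative function. By the Hahn–Banach and Riesz theorems it is then annihilated by a probability measure $\nu$ on $\mathcal P$. The choice $g(x)=\int x\,d\nu$ gives $\int X_1\,d\nu=0$ a.s., so the cell is hedged, contrary to assumption.

Hence there is such a $g$, with $|g|\le1$, for which $\Delta=-E[g(X_1)X_1]$ is positive on $\mathcal P$. Put $\delta=\frac12\min_{\mathcal P}\Delta$ and $T'=\{\Delta\ge\delta\}$. By compactness, $m\le-\eta$ off $T'$ for some $\eta>0$.

Let $(U_i^+)$ and $(U_i^-)$ be independent i.i.d. sequences having densities $1+g$ and $1-g$ with respect to the law of $X_1$. Let $B$ be independent of both. Let $\tau_0=0$, let $\tau_j$ be the first time after $\tau_{j-1}$ at which $B$ has moved by one unit, and set $\varepsilon_j=B(\tau_j)-B(\tau_{j-1})$. Take $X_j$ to be the next unused term of $(U_i^+)$ or $(U_i^-)$, according to the sign of $\varepsilon_j$. The pairs $(X_j,\varepsilon_j)$ are i.i.d., and $X_j$ has the required law. With $K_k=(k+R_k)/2$,
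$$\max_{T'}S_k=F_k(K_k),\qquad F_k(j)\equiv\max_{T'}\Big[\sum_{i\le j}U_i^++\sum_{i\le k-j}U_i^-\Big].$$

Put $r=\lceil k^{1/3}\rceil$. Let $G_k$ be the event that $|R_k-B(k)|\le k^{1/3}$, that $S_k\le-\eta k/2$ off $T'$, and that
$$F_k(j')\le F_k(j)-\delta(j'-j)\qquad\text{whenever }0\le j,\quad j+r\le j'\le k. \tag{3.5}$$
The increments of $(\tau_j)$ are i.i.d. with mean one and an exponential moment, so $P(|\tau_k-k|>k^{3/5})\le Ce^{-ck^{1/5}}$. By the reflection principle, the first requirement therefore fails with probability at most $Ce^{-ck^{1/15}}$. The second is covered by (3.2). For the third, $F_k(j')-F_k(j)$ is at most the maximum over $T'$ of a sum of $j'-j$ independent copies of $U_1^+-U_1^-$, whose mean is $-2\Delta\le-2\delta$ there. By (3.2), (3.5) fails with probability at most $Ck^2e^{-cr}$. Thus $P(G_k^c)\le Ck^{-2}$.

Let $j_k$ be the least $j$ with $F_k(j)<0$, or $k+1$ if there is none. Define $Y_k=(2j_k-k+3r)/\sqrt k$, a function of the $U_i^\pm$ alone. On $G_k$,
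$$2(K_k-j_k)-4r\le\sqrt k(\xi_k-Y_k)\le2(K_k-j_k)-2r.$$
If the middle term is at least $2s/\delta$, then $K_k\ge j_k+r+s/\delta$, and (3.5) gives $F_k(K_k)<-s-\delta r$. With the bound off $T'$, this yields (3.3). If $Z_k<s$, put $j'=K_k+r+\lceil s/\delta\rceil$. Either $j'>k$, or $F_k(j')<0$ by (3.5). In both cases $j_k\le j'$, which yields (3.4). ■

LEMMA 3.3. *Suppose the cell is not hedged, and let $q_k=P(\xi_k\ge Y_k)$. Then $q_k=p_k+o(\pi_k)$, and*
$$P(Z_k<s)\le C\pi_k\exp\big(Cs\sqrt{L_k/k}\big),\qquad s\ge0. \tag{3.6}$$

PROOF. Conditioning on $Y_k$ and translating the normal density gives
$$P(Y_k-t\le\xi_k\le y)\le e^{ty+t^2/2}q_k,\qquad t,y\ge0. \tag{3.7}$$
By (3.3), $q_k\le p_k+Ck^{-2}$. By (3.4) and (3.7), with $t=C_0(s+k^{1/3})/\sqrt k$,
$$P(Z_k<s)\le e^{ty+t^2/2}q_k+e^{-y^2/2}+Ck^{-2}.$$
Taking $s=0$ and $y=2\sqrt{\log k}$ proves the first assertion.

Now take $y=\sqrt{2L_k}$. If $t\le y$, the right side is at most $C\pi_ke^{3ty/2}$. If $t>y$, then $\pi_ke^{3ty/2}>1$. Since $ty\le C+Cs\sqrt{L_k/k}$, (3.6) follows in both cases. ■

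Let $\mathcal K=\{k:p_k\ge1/k\}$. When the event $Z_k<0$ is rare, it typically requires $\xi_k$ to be large:

LEMMA 3.4. *Suppose the cell is not hedged and $p_k\to0$. There is $a>0$ such that for all large $k\in\mathcal K$*
$$P\big(G_k\cap\{Z_k<0,\ \xi_k<a\sqrt{L_k}\}\big)\le p_k/4.$$

PROOF. Write $L=L_k$, so that $L\to\infty$, and set
$$a=\frac1{84C_0},\qquad s=20\sqrt{k/L},\qquad D=\max\{Z_k,\ R_k-2a\sqrt{kL}\}.$$
For large $k$ the event in question is contained in $\{D\le0\}$. On $G_k\cap\{D<s+2\}$, Lemma 3.2 gives $Y_k-t\le\xi_k\le y$, where
$$t=21C_0/\sqrt L,\qquad y=2a\sqrt L+21/\sqrt L.$$
Here $ty+t^2/2\to\frac12$. Hence (3.7) and Lemma 3.3 give $P(D<s+2)\le2p_k$ for large $k\in\mathcal K$. Lemma 3.1, applied to the pairs $(X_j,\varepsilon_j)$, now shows that for such $k$
$$P(D\le0)\le\frac L{50}\cdot\frac{2p_k}{\log(1/(2p_k))}\le\frac{p_k}4.\qquad■$$

THEOREM 3.5.

(a) *If $\Lambda<\infty$, then a.s. $Z_k\ge0$ for all large $k$.*

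(b) *If $\Lambda=\infty$, then a.s. $\liminf_kZ_k=-\infty$.*

PROOF. For a hedged cell there is nothing to prove, so assume the cell is not hedged.

(a) Let $J_N$ be the set of integers in $[N-N/(2L_N),N]$, and let $H_N$ be the event that $Z_k<0$ for some $k\in J_N$. It will first be shown that
$$P(H_N)\le C\pi_N. \tag{3.8}$$
Let $\vartheta$ be a maximizer of $S_N$, chosen as a Borel function of $S_N$. By exchangeability (cf. [10]), the averages $S_k(\vartheta)/k$, for $k=N,N-1,\dots$, form a martingale relative to $\sigma(S_k,X_{k+1},X_{k+2},\dots)$. It starts at $Z_N/N$, and within $J_N$ it makes at most $N/(2L_N)$ steps, each of size at most $4/N$. Since $Z_k\ge S_k(\vartheta)$, Hoeffding's maximal inequality for martingales [6] gives
$$P(H_N)\le E\exp\Big(-\frac{(Z_N^+)^2L_N}{16N}\Big)\le\sum_{j\ge0}e^{-j^2/16}P\Big(Z_N<(j+1)\sqrt{N/L_N}\Big).$$
Now (3.8) follows from (3.6). Since $L_N\pi_N\le h(p_N)+h(1/N)$, taking expectations shows that
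$$\sum_N\frac{L_N}N1_{H_N}<\infty\quad\text{a.s.} \tag{3.9}$$
Moreover, (3.8) gives $\pi_j\le C\pi_N$, and hence $L_j\ge cL_N$, for $j\in J_N$.

Suppose $Z_k<0$ with $k$ large. Let $N^*$ be the least $N>k$ with $k\notin J_N$; it is at most $2k+1$. Every $N\in J_{N^*}\setminus\{N^*\}$ lies strictly between $k$ and $N^*$, so $k\in J_N$ and $H_N$ occurs. There are at least $N^*/(4L_{N^*})$ such $N$, each with $L_N/N\ge cL_{N^*}/N^*$. The terms of (3.9) beyond $k$ thus sum to at least $c/4$. This can happen for only finitely many $k$.

(b) Changing finitely many $X_j$ changes $(Z_k)$ by a bounded amount. By the zero–one law it therefore suffices to show that, with positive probability, $Z_k<-ck^{1/3}$ infinitely often. If $\limsup p_k>0$, this follows from Lemma 3.3, (3.3), and Fatou's lemma.

Assume then that $p_k\to0$. All indices below are large members of $\mathcal K$. With $w_k=L_k/k$, the sum $\sum_{\mathcal K}w_kp_k$ diverges, because the other indices contribute at most $\sum h(1/k)/k$ to $\Lambda$. Define
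$$y_k=\max(Y_k,a\sqrt{L_k}),\qquad E_k=G_k\cap\{\xi_k\ge y_k\}.$$
On $E_k$ one has $Z_k<-ck^{1/3}$. By Lemmas 3.3 and 3.4, $p_k/2\le P(E_k)\le p_k$. For two indices $k,l$ put $u=|\log(l/k)|$. Call the pair *near* if $u\le L_k+L_l$, and *far* otherwise.

*Near pairs.* The correlation of $\xi_k$ and $\xi_l$ is $e^{-u/2}$. Put $z=(y_k+y_l)/2$. Conditionally on $(Y_k,Y_l)$, the probability of $E_k\cap E_l$ is at most that of $\xi_k+\xi_l\ge2z$, namely
$$\Psi\Big(z\sqrt{2/(1+e^{-u/2})}\Big)\le\Psi(z)e^{-cz^2\min(u,1)}.$$
The inequality holds because $\Psi(x)e^{x^2/2}$ is decreasing. Now $\Psi(z)\le\Psi(Y_k)+\Psi(Y_l)$ and $z^2\ge a^2(L_k+L_l)/4$, so
$$P(E_k\cap E_l)\le(q_k+q_l)e^{-c(L_k+L_l)\min(u,1)}.$$
Taking the geometric mean with the bound $\min(p_k,p_l)$ gives
$$P(E_k\cap E_l)\le2\sqrt{p_kp_l}\,e^{-c(L_k+L_l)\min(u,1)}.$$
By symmetry it suffices to sum over pairs with $p_l\le p_k$. For these $L_l\sqrt{p_l}\le L_k\sqrt{p_k}$, and so
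$$w_kw_lP(E_k\cap E_l)\le2w_kp_k\cdot\frac{L_k}l\,e^{-c(L_k+L_l)\min(u,1)}. \tag{3.10}$$
The factor following $2w_kp_k$ has bounded sum over the $l$ near $k$. Indeed, the terms with $u\le1$ contribute at most $C(L_k/k)\sum_le^{-cL_k|l-k|/k}\le C$. The terms with $1<u\le L_k+L_l$ contribute at most $L_ke^{-cL_k/2}\sum_ll^{-1}e^{-cu/2}\le C$.

*Far pairs.* Let $k<l$, and form $Z_l'$ from $Z_l$ by replacing $X_1,\dots,X_k$ with independent copies. Then $Z_l'$ is independent of $Z_k$ and has the law of $Z_l$. Given $X_{k+1},\dots,X_l$, the difference $Z_l'-Z_l$ is a centered function of $2k$ independent variables, to which (3.1) applies with $b=2$. With $s=\sqrt{l/L_l}$, (3.6) and (3.1) give
$$P(E_k\cap E_l)\le p_kP(Z_l<s)+P(Z_l'-Z_l>s)\le Cp_kp_l+\exp\Big(-\frac{e^u}{4L_l}\Big).$$
Since $u>L_k+L_l$, the last term is at most $\exp(-e^u/(4u))\le Ce^{-u}\le Cp_kp_l$.

Finally, let $\Sigma=\sum w_k1_{E_k}$, summed over $k\in\mathcal K\cap[n,n']$. The two estimates give $E\Sigma^2\le C[E\Sigma+(E\Sigma)^2]$. For each large $n$, choose $n'$ so that $E\Sigma\ge1$. Then
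$$P(\Sigma>0)\ge(E\Sigma)^2/E\Sigma^2\ge1/(2C).$$
Hence $P(E_k\text{ infinitely often})\ge1/(2C)$. ■

For a real random walk, Spitzer's criterion involves $\sum p_k/k$. The additional logarithm in $\Lambda$ cannot be omitted.

ILLUSTRATION 3.6. Let $\phi(n)^2=2\log\log n+3\log\log\log n$ and $a_n=\phi(n)/\sqrt n$. Choose $n_0$ so that $a_n$ decreases and $na_n$ increases for $n\ge n_0$. The state consists of a fair sign $\varepsilon$ and an independent uniform variable $U$ on $[0,1)$.

One policy has return $\varepsilon$. The others are pairs $(n,F)$, where $n\ge n_0$ and $F$ is a union of $n$ of the $M_n$ equal subintervals of $[0,1)$. Their returns are $\varepsilon+a_n[1_F(U)-1/n]$. Give the cell the compact topology in which the first policy is the only limit point. Choose $M_n\ge2n^2$ so large that, with probability at least $1-2^{-n}$, for every $k$ no subinterval contains more than $1+k/n^2$ of $U_1,\dots,U_k$. This is possible by the Glivenko–Cantelli theorem, since the $U_j$ are distinct.

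The value is $0$. Let $R_k$ be the sum of the first $k$ signs. A policy $(k,F)$ covering the sample gives $Z_k\ge R_k+(k-1)a_k$. By (3.1), $p_k\le C(\log k)^{-1}(\log\log k)^{-3/2}$, so $\sum p_k/k<\infty$.

On the other hand, a.s. for all but finitely many $n$, the total return of $(n,F)$ exceeds $R_k$ by at most $a_n\min(n,k)\le ka_k$ for every $k\ge n_0$. For the exceptional $n$ the excess tends to $-\infty$. Thus $Z_k\le R_k+\sqrt k\,\phi(k)$ eventually. Since $\sum k^{-1}\phi(k)e^{-\phi(k)^2/2}=\infty$, the Kolmogorov–Erdős test [3] shows that the right side is negative infinitely often. By Theorem 3.5, $\Lambda=\infty$.

## 4. STABILITY

The link between Sec. 3 and Procedure 2.3 is that a cell can be left only at a running minimum of its score (cf. [5, 9, 14]).

LEMMA 4.1. *If another cell is used immediately after the $k$th use of cell $\alpha$, then $V_\alpha(k)\le V_\alpha(j)$ for $0\le j<k$.*

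PROOF. Let $\mu_i$ be the highest score among the other cells at the $i$th use of $\alpha$, so that $\mu_i\le V_\alpha(i-1)$. If the next use of $\alpha$ follows immediately, then $\mu_{i+1}=\mu_i$. Otherwise $V_\alpha(i)\le\mu_i$, and $\mu_{i+1}\le V_\alpha(i)$ if $\alpha$ is used again. Thus $(\mu_i)$ is nonincreasing, and $V_\alpha(k)\le\mu_k\le\mu_{j+1}\le V_\alpha(j)$. ■

THEOREM 4.2. *In Problem 2.1, Procedure 2.3 locks in a.s. for every prior if and only if*

(R\*) *the cells with $\Lambda_\alpha<\infty$ have distinct values.*

*More precisely, let $A_\infty$ be the set of cells used infinitely often.*

(a) *For every prior, a.s. $d\big(\theta_n^*,\bigcup_{\alpha\in A_\infty}\mathcal P(\alpha)\big)\to0$, and either $A_\infty$ has one member or all its members have the same value and finite $\Lambda_\alpha$.*

(b) *Let $A'$ consist of two or more cells with a common value $v$ and finite $\Lambda_\alpha$. If the prior exceeds $v$ on these cells and is at most $v$ elsewhere, then $A_\infty=A'$ with positive probability. This probability tends to one as the minimum of the prior over these cells tends to infinity.*

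PROOF. (a) By the strong law in $C(\Theta_\alpha)$, a.s. the right side of (2.1) converges to $W_\infty$ uniformly on each cell as $k\to\infty$. Hence $V_\alpha(k)\to v_\alpha$, and $W_\infty(\theta_n^*)\to v_\alpha$ along the periods in which a given $\alpha\in A_\infty$ is used. Compactness and the continuity of $W_\infty$ give the first assertion.

Suppose $\alpha$ and $\beta$ are distinct members of $A_\infty$. Each has a score at least as high as the other's in infinitely many periods, so $v_\alpha=v_\beta$. Cell $\alpha$ is left infinitely often, so Lemma 4.1 gives $V_\alpha(j)\ge v_\alpha$ for all $j$. By (2.2), $Z_\alpha$ is then bounded below. By Theorem 3.5(b), this has probability zero if $\Lambda_\alpha=\infty$.

(b) Let $\alpha\in A'$. Then $P(Z_\alpha(k)\ge0\text{ for all }k)>0$. For otherwise the first $k$ with $Z_\alpha(k)<0$ would be an a.s. finite stopping time. Restarting the sums at that time repeatedly, and using the subadditivity of the maximum, would give $Z_\alpha(k)<0$ infinitely often, contrary to Theorem 3.5(a).

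Let $v+x$, with $x>0$, be the minimum of the prior over the cells of $A'$. Consider the event
$$Z_\alpha(k)>-x\qquad\text{for all }k\ge0,\ \alpha\in A'. \tag{4.1}$$
By independence it has positive probability, and by Theorem 3.5(a) its probability tends to one as $x\to\infty$. On this event (2.2) keeps all scores in $A'$ above $v$, so no other cell is ever used. Some cell of $A'$ is used infinitely often, and its score tends to $v$. A cell of $A'$ used only finitely often would retain a fixed score above $v$, which is impossible. Hence $A_\infty=A'$.

The sufficiency of (R\*) follows from (a), and its necessity from (b). ■

REMARK. With finitely many states, each sequence $(\omega_{\alpha,j})$ can instead be chosen deterministically so that the state counts stay within a bounded distance of $k\sigma(\cdot|\alpha)$. Then (CV) holds, and so does (4.1) for large $x$. Under (CV) alone, therefore, any tie in such a problem can produce perpetual switching.

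Under a mild regularity condition, (R\*) can be checked without computing any probabilities. For small $r>0$ define
$$\rho_*(r)=\Big(\log\frac1r\Big)^{-1/2}\Big(\log\log\frac1r\Big)^{-1}\Big(\log\log\log\frac1r\Big)^{-1/2}.$$
A cell will be said to have *modulus* $\rho$, where $\rho$ is nondecreasing, if it lies in a Euclidean space and $|W(\omega,\theta)-W(\omega,\theta')|\le\rho(|\theta-\theta'|)$ for all $\omega$ and all $\theta,\theta'$ in the cell.

THEOREM 4.3. *Suppose a cell satisfies*
$$EZ_\alpha(k)=o\big(\sqrt{k\log\log k}\big). \tag{4.2}$$
*Then $\Lambda_\alpha<\infty$ if and only if the cell is hedged. Consequently, if every cell satisfies* (4.2), *lock-in is almost sure for every prior if and only if the hedged cells have distinct values.*

*Condition* (4.2) *holds for every cell with modulus $o(\rho_*)$. For a finite cell, or a cell with a Hölder modulus, $EZ_\alpha(k)=O(\sqrt k)$.*

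PROOF. The notation of Sec. 3 is used. Suppose the cell is not hedged, and put $\beta_k=EZ_k/\sqrt k\ge0$. By (3.1) and (3.6),
$$\tfrac12\le P\big(Z_k<(\beta_k+2)\sqrt k\big)\le C\exp\big(-L_k+C(\beta_k+2)\sqrt{L_k}\big).$$
Therefore
$$L_k\le C(1+\beta_k^2). \tag{4.3}$$
Under (4.2) it follows that $p_k\ge(\log k)^{-1/2}$ for large $k$, so $\Lambda=\infty$. A hedged cell has $\Lambda=0$. The assertion about lock-in now follows from Theorem 4.2.

The remaining assertions follow by Dudley's chaining method (cf. [2, Chapter 13]). Choose nets $T_n\subseteq T$, $n\ge0$, of mesh $\exp(-2^n)$, with $\log\operatorname{card}T_n\le C2^n$. Put $\rho_n=\rho(2\exp(-2^{n-1}))$ and $N=\lceil\log_2k\rceil$, and join each $\theta$ to its nearest points in $T_N,\dots,T_0$. By Hoeffding's bound, the largest increment of $S_k-km$ over the links between $T_n$ and $T_{n-1}$ has expectation at most $C\sqrt k\,2^{n/2}\rho_n$. The link from $\theta$ to $T_N$ contributes at most $2k\rho_N\le2\sqrt k\,2^{N/2}\rho_N$. Since $m\le0$,
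$$\beta_k\le C+C\sum_{n=1}^N2^{n/2}\rho_n.$$
If $\rho=o(\rho_*)$, the $n$th term is $o(1/(n\sqrt{\log n}))$, so $\beta_k=o(\sqrt{\log N})$, which is (4.2). For a Hölder modulus the series converges. A finite cell can be placed on the line, where it has a Lipschitz modulus. ■

ILLUSTRATION 4.4 (Two-armed bandit). In Example 2.2 a mixture $\nu$ of bets returns $\omega\int b\,d\nu$. A device is thus hedged exactly when $0$ lies in the convex hull of its optimal bets, and its value is then $0$. The gambler therefore settles on one device a.s. for every prior if and only if at most one device is hedged.

Two identical devices with positive bets violate (R), yet give lock-in. Two fair devices with bets $\pm1$ and any positive prior give perpetual switching with positive probability, although every available bet is risky.

The modulus $o(\rho_*)$ in Theorem 4.3 cannot be replaced by $O(\rho_*)$.

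THEOREM 4.5. *There is a cell in $[0,1]$ with modulus $O(\rho_*)$ and a unique optimal policy which is not hedged and has $\Lambda<\infty$. For two copies of this cell and a sufficiently large constant prior, Procedure 2.3 switches forever with probability arbitrarily close to one.*

PROOF. Let $T$ be the Cantor set, and let $\theta|j$ be the word formed by the first $j$ ternary digits of $\theta$. The state is a family $(\omega_u)$ of independent fair signs indexed by finite words $u$. With $e^{-1/0}=0$, set
$$W(\omega,\theta)=\sum_{n\ge n_0}a_n\omega_{\theta|2^n}-e^{-1/\theta},\qquad a_n=\frac{2^{-n/2}}{n\sqrt{\log n}}.$$
The unique optimal policy is $\theta=0$. Its return has mean zero and is not constant, so the cell is not hedged. If $\theta$ and $\theta'$ first differ in digit $j$, then $|\theta-\theta'|\ge3^{-j}$, while for large $j$ the two series differ by at most $2\sum_{2^n\ge j}a_n\le C\rho_*(3^{-j})$. Since $e^{-1/\theta}$ is Lipschitz, the modulus is $O(\rho_*)$.

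For large $k$, let $n_1$ be the least $n$ with $3^{2^n}\ge\log k$, and let $n_2=\lfloor\frac14\log_2k\rfloor$. Build a policy from $k$ observed states as follows. Its first $2^{n_1}$ digits are zero, which ensures $ke^{-1/\theta}\le1$. For $n=n_1+1,\dots,n_2$ in turn, extend the current word to length $2^n$ so as to maximize the sum of the $k$ signs observed at the extended word. All later digits are zero.

At step $n$ the maximum is over $2^{2^{n-1}}$ independent $k$-step simple random walks, which are independent of the earlier choices. Binomial and normal tails are asymptotically equal up to $o(k^{1/6})$ standard deviations [4, Vol. I, Chapter VII], and $2^{n/2}\le k^{1/8}$. The maximum therefore has expectation at least $c\sqrt{k2^n}$. Every other level contributes zero in expectation. Thus for large $k$
$$EZ_k\ge c\sqrt k\sum_{n_1<n\le n_2}\frac1{n\sqrt{\log n}}-1\ge c_1\sqrt{k\log\log k},$$
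where $c_1>0$ does not depend on $n_0$.

Changing one state changes $Z_k$ by at most $b=2\sum_{n\ge n_0}a_n$. Choose $n_0$ so that $b\le c_1$. Then (3.1) gives $p_k\le(\log k)^{-2}$ for large $k$, and $\Lambda<\infty$. The last assertion follows from Theorem 4.2(b). ■

When no cell is hedged and the returns are regular, the time needed for lock-in can also be bounded, whether or not there are ties.

THEOREM 4.6. *Suppose no cell is hedged and $EZ_\alpha(k)=O(\sqrt k)$ for each $\alpha$. For every prior there are $C,\gamma>0$ such that, with probability at least $1-Cn^{-\gamma}$, no change of cell occurs after period $n$.*

PROOF. Rescale the returns and the prior together, fix a cell, and use the notation of Sec. 3. By (4.3) and Lemma 3.3, $\liminf q_k>0$. Hence $\liminf P(Y_k\le y)>0$ for some $y$. By (3.3) and the independence of $\xi_k$ and $Y_k$,
$$\liminf_kP(Z_k<-x\sqrt k)>0\qquad\text{for every }x>0. \tag{4.4}$$

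Let $\zeta_i=2^{-i/2}Z_{2^i}$. Subadditivity gives $\zeta_{i+1}\le(\zeta_i+\zeta_i')/\sqrt2$, where $\zeta_i'$ is a copy of $\zeta_i$ independent of $X_1,\dots,X_{2^i}$. By (3.1) and (4.4) there are $b,\kappa>0$ and $i_0$ such that
$$E\zeta_i^+\le b,\qquad P(\zeta_i<-10b-2)\ge\kappa,\qquad i\ge i_0.$$
Put $M=16b/\kappa$ and $f(x)=(M+x^+)1_{\{x\ge-1\}}$, a nondecreasing function. Then
$$Ef\Big(\frac{x+\zeta_i'}{\sqrt2}\Big)\le\begin{cases}(1-\kappa)M+8b=(1-\kappa/2)M,&-1\le x<10b,\\ M+0.8x,&x\ge10b.\end{cases}$$
Both bounds are at most $\lambda f(x)$ for a fixed $\lambda<1$. Iteration gives $P(\zeta_{i_0},\dots,\zeta_i\ge-1)\le C\lambda^i$.

By (2.2), $i_0$ may be taken so large that $Z_k<-\sqrt k$ implies $V_\alpha(k)<v_\alpha-1/(2\sqrt k)$ for $k\ge2^{i_0}$. Take $i=\lfloor\frac12\log_2n\rfloor$. Outside an event of probability $Cn^{-\gamma}$,
$$V_\alpha(k)<v_\alpha-\tfrac12n^{-1/4}\qquad\text{for some }k\le\sqrt n.$$
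On the other hand, (3.1) applied to one optimal policy shows that for large $n$
$$V_\alpha(k)\ge v_\alpha-\tfrac12n^{-1/4}\qquad\text{for all }k\ge n,$$
outside an event of probability $\sum_{k\ge n}e^{-ck/\sqrt n}$. When both statements hold for every cell, Lemma 4.1 shows that a cell used $n$ times is never left. Some cell is used $n$ times within the first $n\operatorname{card}A$ periods, and the theorem follows. ■

REMARK. In general no bound decaying faster than a power is possible. Take exactly two cells, with a common value $v$ and a prior exceeding $v$. The centered sums of an optimal policy stay nonnegative for $n$ steps with probability at least $cn^{-1/2}$ [4, Vol. II, Chapters XII and XVIII]. If this happens in both cells, the argument of Theorem 4.2(b) shows that each is used more than $n$ times. A change of cell after period $n$ thus has probability at least $c^2/n$.

## 5. CONCLUSION

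For finitely many compact cells, bounded returns continuous in the policy, and independent states, the distinct-values hypothesis of [13] has been replaced by a condition which is necessary and sufficient for lock-in under every prior. For Euclidean cells with modulus $o(\rho_*)$, perpetual switching requires two tied cells each having a riskless mixture of optimal policies. At the modulus $\rho_*$ itself, the upward bias of the sample optimum can sustain switching without any such mixture. As in [13], the limiting cell need not be globally best. The corresponding criteria for dependent states or unbounded returns are not determined here.
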